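\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
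\DeclareMathOperator{\Sum}{Sum}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\polylog}{polylog}

\title{Time evolution when you have the measurement code;\\ or, Hamiltonian simulation from any unbiased estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a circuit takes one copy of a quantum state and outputs an unbiased estimate of its energy under a finite-dimensional Hamiltonian~$H$. We show that $O(n)$ controlled runs of this circuit and its inverse implement $e^{-\ii Ht}$ on any state with error $\sigma t/n$, plus an arbitrarily small discretization error. Here $\sigma^2$ is the variance that the estimator \emph{adds} to that of an ideal energy measurement, averaged along the state's trajectory. The number of runs depends neither on $\|H\|$ nor on the range of the estimator.

If the added variance is at most $\sigma^2$ on all states, the error improves to $(\sigma t/n)^2$. Both rates are optimal for black-box algorithms. If in addition the estimates are bounded by~$\lambda$, then $O(\sigma t+\sqrt{\lambda t\log(1/\eps)}+\log(1/\eps))$ runs give error~$\eps$.

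Consequently the energy of an eigenstate can be measured to accuracy $\eps\le\sigma$, from a single copy, with $O(\sigma/\eps)$ runs, given a bound $\sigma$ on the estimator's standard deviation. For $1\times1$ Hamiltonians this is Kothari--O'Donnell mean estimation with a known variance bound.
\end{abstract}

\section{Introduction}

Let $H$ be a Hamiltonian on a finite-dimensional system. The usual way to learn the energy of a state~$\psi$ is to perform some cheap measurement and turn its outcome into a number~$\by$ with $\E[\by]=\bra\psi H\ket\psi$. Call such a procedure an \emph{estimator} for~$H$ if it is unbiased for every~$\psi$. Its variance always has the form
\begin{equation}\label{eq:var}
\Var[\by]=\Bigl(\bra\psi H^2\ket\psi-\bra\psi H\ket\psi^2\Bigr)+\bra\psi N\ket\psi ,
\end{equation}
where $N\succeq0$ is the \emph{noise operator} (cf.~\cite{Oza04}). The first part would be there even for an ideal measurement of~$H$. The second is the price of using a cheap one.

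Kothari and O'Donnell~\cite{KO23} showed that $O(n)$ uses of ``the code'' for a random variable determine its mean to within its standard deviation divided by~$n$. To apply their theorem here, one needs a circuit that prepares~$\psi$, and it must be run on every use. Algorithms that act on a single copy of an unknown state, such as time evolution and phase estimation, are instead usually charged for a norm that is at least~$\|H\|$.

\emph{Can the code for an estimator run the dynamics, at a price set only by its noise?} We show that it can. The formal model is in Section~\ref{sec:prelim}, and it covers the following cases.

\paragraph{Some estimators whose code one may have:}
\begin{enumerate}
\item The Hadamard test on a block-encoding of $H/\lambda$, which outputs $\pm\lambda$.
\item For $H=\sum_jH_j$, with each $H_j$ diagonalized by a known circuit: measure a randomly chosen term and reweight the result.
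\item Measure each qubit in a random basis and evaluate a classical function of the outcomes, as in classical shadows~\cite{HKP20}.
\item Any circuit generating a real random variable. This is the case of a $1\times1$ Hamiltonian.
\end{enumerate}

For a unit vector $\psi$, write $\psi_s=e^{-\ii Hs}\psi$, and define
\[
\sigma(\psi,t)^2=\frac1t\int_0^t\bra{\psi_s}N\ket{\psi_s}\,ds,
\qquad \smax^2=\|N\|.
\]
A unitary circuit $\calU$ has \emph{error $\eps$ on $\psi$} if $\|\calU\ket0\ket\psi-\ket0\ket{\psi_t}\|\le\eps$, where $\ket0$ denotes its workspace. Our main result is the following.

\begin{theorem}\label{thm:main}
Given the code for an estimator of $H$, a time $t>0$, an integer $n\ge1$ and any $\delta>0$, there is a circuit that uses the code $O(n)$ times and has error at most
\[
\sigma(\psi,t)\,t/n+\delta
\]
on every state $\psi$. The circuit needs no information about $\psi$ or $N$, and the constant in the $O(n)$ is universal.
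\end{theorem}

Stronger hypotheses give faster convergence, much as Bernstein's inequality improves on Chebyshev's.

\begin{theorem}\label{thm:uniform}
(a) The circuit of Theorem~\ref{thm:main} also has error at most $(\smax t/n)^2+\delta$ on every state.

(b) Given bounds $\sigma\ge\smax$ and $\lambda\ge\max|y|$, and $0<\eps<1/2$, there is a circuit with error at most $\eps$ on every state whose number of uses of the code is
\[
O\Bigl(\sigma t+\sqrt{\lambda t\log(1/\eps)}+\log(1/\eps)\Bigr).
\]
\end{theorem}

On an eigenstate, $\sigma(\psi,t)$ is just the standard deviation of~$\by$. Phase estimation therefore gives a nondestructive energy measurement.

\begin{corollary}\label{cor:energy}
Suppose we have one copy of an eigenstate $\psi$ of $H$, and a bound $\sigma$ on the standard deviation of $\by$ in that state. For $0<\eps\le\sigma$, the eigenvalue can be estimated to within $\eps$, with probability at least $.9$, using the code $O(\sigma/\eps)$ times. The system is left within trace distance $.01$ of~$\psi$.
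\end{corollary}

The first two error rates are optimal, and the cost of measuring a simple eigenvalue is optimal near \emph{every} instance.

\begin{theorem}\label{thm:lower}
Consider algorithms that use the code as a black box at most $n$ times.
\begin{enumerate}
\item[(a)] If $0<\sigma t\le n$, every algorithm for producing $\psi_t$ errs by at least $\sigma t/(20n)$ in trace distance on some instance with $\sigma(\psi,t)\le\sigma$.
\item[(b)] If $0<\sigma t\le n$, every such algorithm errs by at least $(\sigma t/n)^2/50$ on some instance with $\smax\le\sigma$.
\item[(c)] Fix any code, and any simple eigenvalue of $H$ in whose eigenstate $\by$ has standard deviation $\sigma>0$. For all small enough $\eps$, there are a second code and eigenstate, within $O(\eps)$ of the first, with the following property. An algorithm that gets one copy of the eigenstate, and on both instances estimates the eigenvalue to within $\eps$ with probability $2/3$, needs $n\ge\sigma/(6\eps)-O(1)$. The constants in this part may depend on the instance.
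\end{enumerate}
\end{theorem}

\begin{table}[t]\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}\toprule
\textbf{Estimator} & \textbf{Assumption on $\psi$} & \textbf{Uses of the code} & \textbf{Reference}\\\midrule
$\by=\pm\lambda$ (block-encoding) & (none) & $\lambda t$ & \cite{LC19}\\
$\by\in\{0,\lambda\}$ & energies at most $\Delta$ & $\sqrt{\lambda\Delta}\,t$ & \cite{LC17,ZS24}\\
Sparse matrix (Example~\ref{ex:sparse}) & (none) & $\|H^2+N\|^{1/2}\,t$ & \cite{LW26,Low26}\\
\textbf{Any} & (none) & $\sigma(\psi,t)\,t$ & Theorem~\ref{thm:main}\\\bottomrule
\end{tabular}
\caption{Earlier simulation algorithms, restated in terms of estimators. Only the leading term in $t$, at constant error, is shown. Each earlier bound is at least $\sigma(\psi,t)\,t$ for its estimator. The earlier algorithms all have logarithmic dependence on the error; Theorem~\ref{thm:lower}(a) rules this out in the generality of the last row.}
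\label{tab:prior}
\end{table}

\begin{remark}\label{rem:gates}
If the code has size $S$ and $|y|\le\lambda$, our circuits have $O(nS)+n\polylog((n+\lambda t)/\delta)$ gates; see Appendix~\ref{app:gates}. In Theorem~\ref{thm:main} this is the only role of $\lambda$, so the bound implied by the number format suffices.
\end{remark}

Table~\ref{tab:prior} compares Theorem~\ref{thm:main} with earlier results. The closest are the recent sparse simulation algorithms of Li and Wang~\cite{LW26} and Low~\cite{Low26}; see also Berry, Rawat, Simon and Low~\cite{BRSL26}. In our language they pay for the worst-case \emph{raw second moment} $\|H^2+N\|$ of a bounded estimator. Theorem~\ref{thm:main} subtracts the $H^2$, so the cost can be far below $\|H\|t$. It also charges only for the states actually visited, and it has no term involving the range.

The second row of the table underlies sum-of-squares spectral amplification~\cite{KLB25}. From our viewpoint, that method is a way to design an estimator with small variance at low energy. Finally, Atia and Aharonov~\cite{AA17} showed that fast-forwarding is equivalent to measuring energy very accurately with high confidence. Theorem~\ref{thm:main} accepts a measurement that is merely unbiased, and it reaches times far beyond the reciprocal of that measurement's error.

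\subsection{Methods}

Running the measurement coherently embeds the system in a larger space, as the range of a projector~$\Pi$. In that space the estimate is a diagonal operator $Y$, and $H$ is the compression $\Pi Y\Pi$. We can evolve under $Y$ for any time at unit cost, but the state then leaks out of the range of~$\Pi$. The noise operator measures precisely this leakage.

The textbook way to stop leakage is to measure $\Pi$ frequently, which is the Zeno effect~\cite{FP08}. We instead \emph{reflect} about the range of $\Pi$, at a superposition of times. If a formal variable $z$ counts the reflections, the resulting evolution has the generating function
\begin{equation}\label{eq:intro}
\exp\Bigl(-\ii tY-a\,\frac{1-z}{1+z}\,\Pi-a\,\frac{1+z}{1-z}\,(I-\Pi)\Bigr),\qquad a=\Theta(n).
\end{equation}
With $O(n)$ reflections we can combine the first $O(n)$ Taylor coefficients of this function, and so probe it where $1-z\approx1/n$. At such a point the range of $\Pi$ is damped at a constant rate, while its complement is damped at rate about~$n^2$. Thus $n$ reflections do the work of $n^2$ measurements.

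One differential inequality turns this picture into Theorems~\ref{thm:main} and~\ref{thm:uniform}(a). For Theorem~\ref{thm:uniform}(b) we must handle the essential singularity of \eqref{eq:intro} at $z=1$. We split the function into a slow part and a fast part, and move a contour in opposite directions for the two.

The general framework is due to others. A unitary that is reused with a persistent private memory is a \emph{transducer} in the sense of Belovs, Jeffery and Yolcu~\cite{BJY24}, whose cost measures already depend on the input state. Chen, Gao, Wang and Zhou~\cite{CGWZ26} applied transducers to Hamiltonian simulation, cancelling errors by a weighted combination of reuse lengths. Transfer functions and their analytic properties are used in~\cite{LW26,Low26}.

Those last two algorithms query a Cayley transform of $Y$, which is essentially the phase $e^{-2\ii\arctan y}$ of~\cite{KO23}. This is where the raw second moment enters. In our construction $Y$ evolves freely, and $z$ counts only the reflection. That change is what removes $H^2$ from the cost.

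\subsection{Applications}

Precise statements and proofs are in Section~\ref{sec:conseq}.

\paragraph{Standard deviations in place of norms.}
Let $H=\sum_jH_j$, with each term diagonalized by a known circuit. Suppose that in an eigenstate we know each term's standard deviation is at most $\sigma_j$, and we know its mean to within $O(\sigma_j)$. Sampling the terms finds the energy with $O((\sum_j\sigma_j)^2/\eps^2)$ copies of the state. A linear combination of block-encodings finds it with one copy and $O(\sum_j\|H_j\|/\eps)$ steps. We need one copy and $O(\sum_j\sigma_j/\eps)$ steps. Thus a grouping of terms that lowers the sampling cost also lowers the cost of phase estimation.

\paragraph{Coulomb systems on arbitrarily fine grids.}
Interaction-picture simulation of Coulomb systems has cost polynomial in the inverse grid spacing~\cite{BBMN19}. The Trotter formula converges without a grid, but only at order~$1/4$~\cite{FWS25}. For $m$ particles with bounded charges we use $O(1+(\|H\psi\|+m^3)t/\eps)$ steps, whatever the grid spacing. A nonpositive eigenvalue is measured in $O(m^3/\eps)$ steps. We have not optimized the power of~$m$, so the gain over~\cite{BBMN19} is for fine grids.

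\paragraph{Dense local Hamiltonians.}
Classical shadows simulate any $k$-local Hamiltonian at a rate set by the Euclidean norm of its vector of local energies on product states. For a dense spin glass on $m$ qubits, normalized so that $\|H\|$ has order~$m$, this rate is $O(\sqrt m)$ passes over the terms per unit time. The Pauli $1$-norm is of order $m^{(k+1)/2}$. The induced $1$-norm in the worst-case Trotter bounds of~\cite{CST21} is of order $m^{(k-1)/2}$. Chen and Brand\~ao~\cite{CB24} obtain a rate comparable to ours for Hamiltonians with random coefficients. Our bound needs only a deterministic condition, and its dependence on the error is polylogarithmic.

\section{Preliminaries}\label{sec:prelim}

\subsection{Estimators}

\begin{definition}[Having the code for an estimator]
An estimator consists of a unitary $\calP$, acting on the system and some ancillas initialized to $\ket0$, and a real function $y$. One applies $\calP$, measures some of the output qubits to get $\omega$, and reports $y(\omega)$. The other qubits may hold arbitrary garbage. Let $\calY$ be a reversible circuit computing $y(\omega)$ from~$\omega$. A \emph{use of the code} is one controlled application of $\calP$, $\calY$, or their inverses.
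\end{definition}

This is the model of~\cite{KO23}, except that the circuit now has an input. Set
\[
V\psi=\calP\ket0\ket\psi,\qquad Y=\sum_\omega y(\omega)\ket\omega\!\bra\omega\otimes I,\qquad \Pi=VV^\dagger,\qquad \Pi^\perp=I-\Pi .
\]
Then $V$ is an isometry, and unbiasedness says exactly that $H=V^\dagger YV$. The reflection $R=\Pi-\Pi^\perp$ takes two uses of the code. Throughout, $\lambda$ is an upper bound on~$|y|$.

\subsection{Noise}

Define the \emph{leakage} $K=\Pi^\perp YV$ and the noise operator $N=K^\dagger K$. We have
\begin{equation}\label{eq:K}
YV=VH+K,\qquad V^\dagger K=0,\qquad V^\dagger Y^2V=H^2+N.
\end{equation}
The last identity gives \eqref{eq:var}. Note that $\smax=\|K\|\le\lambda$, and that adding a constant to $y$ does not change~$K$.

\begin{example}
If $|y|\le\lambda$ then $N\preceq\lambda^2I$. If $0\le y\le\lambda$ then $N\preceq\lambda H$, so $\sigma(\psi,t)^2\le\lambda\bra\psi H\ket\psi$.
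\end{example}

\begin{example}\label{ex:sparse}
Let $H$ be $d$-sparse. Put $V\ket u=d^{-1/2}\sum_v\ket{u,v}$, where $v$ runs over $d$ distinct indices that include the support of column~$u$. Put $Y\ket{u,v}=dH_{vu}\ket{v,u}$. This operator has blocks of size at most two, so $O(1)$ entry queries rotate it to diagonal form. Then $V^\dagger YV=H$, and $H^2+N$ is diagonal with entries $d\sum_v|H_{vu}|^2$. Theorem~\ref{thm:uniform}(b) thus recovers the known leading term~\cite{LW26,Low26}: $\sqrt d\,t$ times the largest Euclidean column norm.
\end{example}

\section{Establishing Theorems~\ref{thm:main} and~\ref{thm:uniform} --- Zeno with reflections}

Replacing $y$ by $ty$, we assume $t=1$ in this section. Write $U=e^{-\ii H}$. The \emph{block} of a circuit $\calW$ is the operator $\bra0\calW\ket0$ on the system. All implied constants are universal.

\subsection{Algorithm description}\label{sec:alg}

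The parameters are positive integers $b,\ell$ and $n=b\ell$, and a power of two $M\ge\lambda+n^2$. Only Theorem~\ref{thm:uniform}(b) needs $\ell>1$. Put
\[
a=c_0n,\qquad \gamma=\frac a{2M},\qquad c=\frac{1-\gamma}{1+\gamma},\qquad c'=\sqrt{1-c^2},
\]
where $c_0\le1/25$ is a positive constant fixed in Lemma~\ref{lem:zeta}. We assume $n\ge2/c_0$.

Let $\bk$ be the sum of three uniform draws from $\{0,\dots,n-1\}$ and $\ell$ uniform draws from $\{0,\dots,b-1\}$, all independent. Then $0\le\bk<4n$. The probabilities $q_k=\Pr[\bk=k]$ satisfy $\|q\|_2^2\le\max_kq_k\le1/n$.

We adjoin a position register whose basis consists of $4n$ \emph{ports}, numbered from $0$, and $M$ \emph{sites}, numbered from~$1$. The \emph{content} of a position is the unnormalized vector that the other registers hold in that branch. The core circuit is as follows.

\begin{enumerate}
\item Apply $\calP$, and prepare the position state $\|q\|_2^{-1}\sum_kq_{4n-1-k}\ket{\text{port }k}$.
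\item For $k=0,\dots,4n-1$, perform one \emph{round}:
\begin{enumerate}
\item \emph{Sweep.} For $j=1,\dots,M$: replace the contents $(\xi,v)$ of port $k$ and site $j$ by $(c\xi+c'v,\ c'\xi-cv)$, and then apply $e^{-\ii Y/M}$ to the content of port~$k$.
\item \emph{Reflect.} Apply $R$, controlled on the position being a site.
\end{enumerate}
\item Apply $\calP^\dagger$, and a unitary taking the uniform superposition of the ports to $\ket0$.
\end{enumerate}

\begin{lemma}\label{lem:uses}
A round can be performed with four uses of the code, whatever the value of~$M$.
\end{lemma}
\begin{proof}
Let $B$ be the sweep with $Y$ replaced by $0$; it acts only on the position register. Let $\Phi_0$ apply $e^{-\ii Y(j-1)/M}$ at each site~$j$. Let $\Phi_1$ do the same and also apply $e^{-\ii Y}$ at port~$k$. When the port meets site $j$, it has accumulated the factor $e^{-\ii Y(j-1)/M}$. A factor common to both contents commutes with their mixing, so the sweep equals $\Phi_1B\Phi_0^\dagger$. We may therefore compute $y(\omega)$ once, apply these three operators, and erase it. The reflection takes two more uses.
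\end{proof}

The full algorithm amplifies the block of this circuit, using five runs of the circuit or its inverse.

\subsection{Generic summation and amplification}

For a function $f(z)=\sum_df_dz^d$ analytic in the open unit disc, with scalar, vector or operator values, define
\[
\Sum[f]=\E\sum_{d\le\bk}f_d=\sum_d\Pr[\bk\ge d]\,f_d .
\]
Let $\calC$ be the circle $|z|=\rho$, where $\rho=1-1/(4n)$. The partial sum $\sum_{d\le k}f_d$ is the coefficient of $z^k$ in $f(z)/(1-z)$. Hence
\begin{equation}\label{eq:cauchy}
\Sum[f]=\frac1{2\pi\ii}\oint_\calC f(z)\kappa(z)\,dz,\qquad \kappa(z)=\frac{\E[z^{-\bk}]}{z(1-z)}.
\end{equation}
If $\bu$ is uniform on $\{0,\dots,b-1\}$, then $\E[z^{-\bu}]=z^{1-b}(1-z^b)/(b(1-z))$. The same formula holds with $n$ in place of~$b$. So for $0<|z|\le1$,
\begin{equation}\label{eq:kernel}
|\kappa(z)|\le\frac{|z|^{-4n}}{|1-z|}\,\min\Bigl\{1,\frac2{n|1-z|}\Bigr\}^3\min\Bigl\{1,\frac2{b|1-z|}\Bigr\}^\ell .
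\end{equation}

\begin{lemma}\label{lem:sum}
Let $p\in\{0,1,2\}$. If $\|f(z)\|\le C|1-z|^p$ on $\calC$, then $\|\Sum[f]\|=O(C/n^p)$.
\end{lemma}
\begin{proof}
For $z=\rho e^{\ii\theta}$ with $|\theta|\le\pi$, we have $|z|^{-4n}\le4$ and $|1-z|=\Theta(1/n+|\theta|)$. By \eqref{eq:cauchy} and \eqref{eq:kernel}, the norm is at most $O(Cn^{-3})\int_{-\pi}^\pi(1/n+|\theta|)^{p-4}d\theta=O(C/n^p)$.
\end{proof}

From now on write $w=(1-z)/(1+z)$. In the open unit disc $\re w>0$ and
\begin{equation}\label{eq:Gamma}
\Gamma(z):=a\re(1/w)=a\,\frac{1-|z|^2}{|1-z|^2}>0 .
\end{equation}

\begin{lemma}\label{lem:zeta}
For a small enough constant $c_0$, the real number $\zeta=\Sum[e^{-aw}]$ lies in $[.9,1.1]$.
\end{lemma}
\begin{proof}
We have $|e^{-aw}-1|\le\min\{2,a|w|\}$. If $|1+z|\ge1$ then $|w|\le|1-z|$, and otherwise $|1-z|\ge1$. Since $a\ge2$, either case gives $|e^{-aw}-1|\le a|1-z|$. As $\Sum[1]=1$, Lemma~\ref{lem:sum} yields $|\zeta-1|=O(c_0)$.
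\end{proof}

We also need a single-state version of oblivious amplitude amplification. Let $s_0=\cos(2\pi/5)\approx.309$.

\begin{lemma}\label{lem:amp}
Let $\calW$ have block $X$, and let $R_0=2\ket0\!\bra0-I$ on its workspace. Suppose unit vectors $\psi,\phi$ satisfy $\|X\psi-s_0\phi\|\le\eps$ and $\|X^\dagger\phi-s_0\psi\|\le\eps$. Then $\calU=\calW(R_0\calW^\dagger R_0\calW)^2$ satisfies $\|\calU\ket0\ket\psi-\ket0\ket\phi\|=O(\eps)$.
\end{lemma}
\begin{proof}
The block of $\calU$ is $16X(X^\dagger X)^2-20XX^\dagger X+5X$, the Chebyshev polynomial $T_5$ applied to the singular values of~$X$~\cite{GSLW19}. Since $\|X\|\le1$, the hypotheses give $(X^\dagger X)^j\psi=s_0^{2j}\psi+O(\eps)$ for $j\le2$. So the block maps $\psi$ to $T_5(s_0)\phi+O(\eps)=\phi+O(\eps)$.

Moreover $1-T_5(x)^2=(1-x^2)P(x^2)^2$, where $P(u)=16u^2-12u+1$ vanishes at $s_0^2$. The part of the output with nonzero workspace therefore has norm at most $\|P(X^\dagger X)\psi\|=O(\eps)$.
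\end{proof}

\subsection{The transfer function}

For $|z|<1$, define
\[
D=w\Pi+w^{-1}\Pi^\perp,\qquad F(z)=e^{-\ii Y-aD},\qquad F_M(z)=\Bigl(e^{-\ii Y/M}\,\frac{I-\gamma D}{I+\gamma D}\Bigr)^M .
\]
Put $A=\Sum[V^\dagger FV]$ and $A_M=\Sum[V^\dagger F_MV]$. Since $D$ is normal with positive Hermitian part, both $F(z)$ and $F_M(z)$ are contractions.

\begin{proposition}\label{prop:block}
The block of the core circuit is $\beta A_M$, where $\beta=1/(\sqrt{4n}\,\|q\|_2)\ge1/2$. Moreover $\|A_M-A\|=O((\lambda+n^2)^2/M)$.
\end{proposition}
\begin{proof}
Let $\xi_{j,k}$ be the content of port $k$ just before it meets site $j$, and let $\xi_{M+1,k}$ be its final content. Let $v_{j,k}$ be the content of site $j$ at the start of round $k$, so $v_{j,0}=0$. Form the series $\xi_j=\sum_k\xi_{j,k}z^k$ and $v_j=\sum_kv_{j,k}z^k$. Modulo $z^{4n}$,
\[
v_j=zR(c'\xi_j-cv_j),\qquad \xi_{j+1}=e^{-\ii Y/M}(c\xi_j+c'v_j).
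\]
Eliminating $v_j$ gives $\xi_{j+1}=e^{-\ii Y/M}(c+zR)(I+czR)^{-1}\xi_j$. Now
\[
\frac{c+u}{1+cu}=\frac{(1+u)-\gamma(1-u)}{(1+u)+\gamma(1-u)}.
\]
Taking $u=\pm z$ shows that $(c+zR)(I+czR)^{-1}=(I-\gamma D)(I+\gamma D)^{-1}$. Hence $\xi_{M+1}=F_M\xi_1$.

The last step adds the final contents of the ports, divides by $\sqrt{4n}$, and applies $V^\dagger$. The $d$th coefficient of $F_M$ thereby receives the weight $\beta\sum_{k\le4n-1-d}q_{4n-1-k}=\beta\Pr[\bk\ge d]$. This proves the first claim.

On $\calC$ we have $\|D\|\le8n$, so $\|Y\|+a\|D\|\le\lambda+n^2$. Each of the $M$ factors of $F_M$ agrees with $e^{-(\ii Y+aD)/M}$ to first order. They therefore differ by $O((\lambda+n^2)^2/M^2)$. Both are contractions, so $\|F_M-F\|=O((\lambda+n^2)^2/M)$ on~$\calC$. Apply Lemma~\ref{lem:sum} with $p=0$.
\end{proof}

\subsection{Error analysis}

If there were no leakage, we would have $F(z)V=e^{-aw}VU$, and hence $A=\zeta U$. The next proposition bounds the effect of leakage. The operator $Y$ drops out of the estimate because it generates a unitary.

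\begin{proposition}\label{prop:energy}
Let $|z|<1$, let $\psi$ be a unit vector, and write $\sigma=\sigma(\psi,1)$ and $\Gamma=\Gamma(z)$. Then
\[
\|V^\dagger F(z)V\psi-e^{-aw}U\psi\|\le\min\Bigl\{\frac\sigma{\sqrt{2\Gamma}},\ \frac{\sigma\smax}\Gamma\Bigr\}.
\]
\end{proposition}
\begin{proof}
For $0\le s\le1$ let $\eta(s)=e^{-s(\ii Y+aD)}V\psi-e^{-saw}V\psi_s$. We must bound $\|V^\dagger\eta(1)\|$. By \eqref{eq:K} and $DV=wV$,
\begin{equation}\label{eq:ode}
\eta'=-(\ii Y+aD)\eta-\ii e^{-saw}K\psi_s,\qquad\eta(0)=0.
\end{equation}
Write $x(s)=\|\Pi^\perp\eta(s)\|$. The vector $K\psi_s$ lies in the range of $\Pi^\perp$, and $\re w>0$. Therefore
\[
\tfrac12\tfrac d{ds}\|\eta\|^2=\re\langle\eta,\eta'\rangle\le-\Gamma x^2+x\,\|K\psi_s\|.
\]
Let $\bar x^2=\int_0^1x^2\,ds$. Integrating and using Cauchy--Schwarz,
\[
\tfrac12\|\eta(1)\|^2+\Gamma\bar x^2\le\sigma\bar x .
\]
Since $\sigma\bar x-\Gamma\bar x^2\le\sigma^2/(4\Gamma)$, the first bound follows. We also obtain $\bar x\le\sigma/\Gamma$.

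For the second bound, multiply \eqref{eq:ode} by $V^\dagger$ and use \eqref{eq:K}:
\[
(V^\dagger\eta)'=-(\ii H+aw)V^\dagger\eta-\ii K^\dagger\Pi^\perp\eta .
\]
The homogeneous evolution is a contraction. Thus $\|V^\dagger\eta(1)\|\le\smax\int_0^1x\,ds\le\smax\bar x$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:uniform}(a)]
Take $\ell=1$. On $\calC$, equation \eqref{eq:Gamma} gives $\Gamma\ge c_0/(4|1-z|^2)$. Combining Proposition~\ref{prop:energy} with Lemma~\ref{lem:sum}, for $p=1$ and $p=2$, we get
\begin{equation}\label{eq:A}
\|(A-\zeta U)\psi\|=O(\sigma(\psi,1)/n),\qquad\|A-\zeta U\|=O(\smax^2/n^2).
\end{equation}
Since $F(\bar z)^\dagger=e^{\ii Y-aD}$, the adjoint $A^\dagger$ is the operator $A$ of the estimator~$-y$. That estimator has the same noise operator, and it carries $U\psi$ backwards along the same trajectory. Hence also $\|A^\dagger U\psi-\zeta\psi\|=O(\sigma(\psi,1)/n)$.

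The numbers $\beta$ and $\zeta$ do not depend on the code, and $s_0/\zeta<1/2\le\beta$. So by rotating one extra qubit we can make the block equal to $(s_0/\zeta)A_M$. Choose $M=\Theta((\lambda+n^2)^2/\delta)$, assuming as we may that $\delta\le1$. Now apply Lemma~\ref{lem:amp} with $\phi=U\psi$, using either bound in \eqref{eq:A}. The error is
\[
O\bigl(\min\{\sigma(\psi,1)/n,\ \smax^2/n^2\}+\delta\bigr).
\]
By Lemma~\ref{lem:uses} the code is used $O(n)$ times. Rescaling $n$ and $\delta$ by constants finishes the proof.
\end{proof}

\subsection{Sharper error analysis}

\begin{proposition}\label{prop:exp}
There is a constant $C$ such that, if $n\ge C(\smax+\sqrt{\lambda\ell}+\ell)$, then $\|A-U\|=O(e^{-\ell/2})$.
\end{proposition}
\begin{proof}
Write $\sigma=\smax$ and $r=6/b=6\ell/n$, and let $\mathbb D$ be the disc $|z-1|\le r$. For large $C$,
\begin{equation}\label{eq:conds}
r\le\sqrt{c_0}/2\le1/10,\qquad\lambda r/a\le1/8,\qquad\sigma\le a/2 .
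\end{equation}

\emph{Splitting $F$ near $z=1$.}
Let $\nu=w/(a(1-w^2))$, so that $1/\nu=a/w-aw$. On $\mathbb D$ the function $\nu$ is analytic, with $|w|\le r$ and $|\nu|\le r/a$. Identify the system with the range of~$\Pi$. In block form,
\[
\ii Y+aD=aw+\begin{pmatrix}\ii H&\ii K^\dagger\\ \ii K&\ii Z+1/\nu\end{pmatrix},
\]
where $Z=\Pi^\perp Y\Pi^\perp$. Each of $H,K,Z$ has norm at most~$\lambda$. Consider the equations
\[
X=-\ii\nu\,(K+ZX-XH-XK^\dagger X),\qquad X'=\ii\nu\,(K^\dagger+HX'-X'Z-X'KX').
\]
Because $|\nu|\lambda\le1/8$, each right side maps the ball of radius $2|\nu|\sigma\le1/4$ to itself, with Lipschitz constant at most $5/16$. Iterating from $0$ gives solutions in these balls. They are analytic in $z$, since the iterates converge uniformly.

Put $Q=\left(\begin{smallmatrix}I&X'\\X&I\end{smallmatrix}\right)$. Then $\|Q\|\|Q^{-1}\|\le2$, and $Q=I$ at $z=1$. For $z\ne1$ the two equations say that
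\[
(\ii Y+aD)\,Q=Q\begin{pmatrix}aw+\ii H+\ii K^\dagger X&0\\0&a/w+\ii Z+\ii KX'\end{pmatrix}.
\]
Exponentiating the two diagonal blocks separately gives $V^\dagger FV=F_{\rm slow}+F_{\rm fast}$. The slow part is analytic throughout $\mathbb D$, with $F_{\rm slow}(1)=U$. The fast part is analytic on $\mathbb D\setminus\{1\}$.

The operators $H$ and $Z$ are Hermitian, and $\|K^\dagger X\|,\|KX'\|\le2r\sigma^2/a\le ar$. Also $2ar=12c_0\ell\le\ell/2$. Consequently
\begin{equation}\label{eq:parts}
\|F_{\rm slow}(z)\|\le2e^{\ell/2}\ \text{ on }\mathbb D,\qquad
\|F_{\rm fast}(z)\|\le2e^{\ell/2-\Gamma(z)}\ \text{ on }\mathbb D\cap\{|z|<1\}.
\end{equation}

\emph{Moving the contour.}
We evaluate \eqref{eq:cauchy} for $f=V^\dagger FV$. When $|1-z|\ge r$, the last factor of \eqref{eq:kernel} is at most $3^{-\ell}$. So the part of $\calC$ outside $\mathbb D$ contributes $O(3^{-\ell})$, by the calculation in Lemma~\ref{lem:sum} with $p=0$. Since $r>1-\rho$, the circle $\calC$ divides $\partial\mathbb D$ into an outer arc $\calC_+$, where $|z|\ge\rho$, and an inner arc~$\calC_-$. Each has length at most $2\pi r$.

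For the slow part, move $\calC\cap\mathbb D$ outward to $\calC_+$. This crosses the pole of $\kappa$ at $z=1$, which has residue $-1$. The integral thus equals $F_{\rm slow}(1)=U$ plus the integral over~$\calC_+$. We claim $|\kappa|\le4e^{-\ell}/r$ on $\calC_+$. For $|z|\le1$ this follows from \eqref{eq:kernel}. For $|z|\ge1$, every factor of $\E[z^{-\bk}]$ has modulus at most $1$, and $\ell$ of them have modulus at most $2|z|/(br)\le2.2/6<1/e$. By \eqref{eq:parts}, the integral over $\calC_+$ is $O(e^{-\ell/2})$.

For the fast part, move $\calC\cap\mathbb D$ inward to $\calC_-$, crossing no singularity. On $\calC_-$ we have $|z|\ge.9$, so \eqref{eq:Gamma} and \eqref{eq:conds} give
\[
|z|^{-4n}\le e^{4n(1-|z|^2)}\le e^{a(1-|z|^2)/r^2}=e^{\Gamma(z)} .
\]
Thus $|\kappa|\le e^{\Gamma(z)}3^{-\ell}/r$ there. By \eqref{eq:parts}, this integral is also $O(e^{-\ell/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(b)]
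Take $\ell=\Theta(\log(1/\eps))$, and let $n$ be the least multiple of $\ell$ exceeding $C(\sigma+\sqrt{\lambda\ell}+\ell)$. Proposition~\ref{prop:exp} applied to $Y=0$ gives $|\zeta-1|=O(e^{-\ell/2})$. Hence $\|A-\zeta U\|=O(e^{-\ell/2})$. Amplify as in the previous subsection, with $\delta$ a small multiple of~$\eps$.
\end{proof}

\section{Consequences}\label{sec:conseq}

\subsection{Measuring the energy}

\begin{proof}[Proof of Corollary~\ref{cor:energy}]
Let $t=C/\eps$ for a large constant $C$, and let $J\ge C(1+\lambda t)$ be a power of two. Put $\Theta=\sum_{j<J}(j/J)\ket j\!\bra j$. Textbook phase estimation prepares a uniform superposition over $j$, applies $e^{-\ii t\,\Theta\otimes H}$, and measures $j$ in the Fourier basis. It finds the eigenvalue to within $\eps$ with probability at least $.95$, and leaves $\psi$ unchanged.

The isometry $I\otimes V$ and the diagonal operator $\Theta\otimes Y$ form an estimator for $\Theta\otimes H$. Its noise operator is $\Theta^2\otimes N$, whose expectation is at most $\sigma^2$ throughout the evolution. Apply Theorem~\ref{thm:main} once, with $n=\lceil200\sigma t\rceil$ and $\delta=.005$.
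\end{proof}

For a $1\times1$ Hamiltonian, this gives the known-variance case of~\cite{KO23} without a binary search.

\subsection{Sums of diagonalizable terms}

Suppose $H=\sum_jH_j$, where $H_j=\calP_j^\dagger Y_j\calP_j$ with $Y_j$ diagonal. Count as one \emph{step} an application of $\sum_j\ket j\!\bra j\otimes\calP_j^{\pm1}$, or an evaluation of a diagonal entry of~$Y_j$.

\begin{corollary}
Suppose we know numbers $c_j$ and $\sigma_j>0$ with $\frac1t\int_0^t\|(H_j-c_j)\psi_s\|^2ds\le\sigma_j^2$. Then $O(1+t\sum_j\sigma_j/\eps)$ steps simulate $H$ with error $\eps$ on~$\psi$. If $\psi$ is an eigenstate, $O(1+\sum_j\sigma_j/\eps)$ steps measure its energy to within~$\eps$ with probability~$.9$.
\end{corollary}
\begin{proof}
Choose $j$ with probability $p_j$ proportional to $\sigma_j$, measure $(H_j-c_j)/p_j$, and add $\sum_ic_i$. By \eqref{eq:K}, $N\preceq\sum_j(H_j-c_j)^2/p_j$. So $\sigma(\psi,t)\le\sum_j\sigma_j$, and Theorem~\ref{thm:main} and Corollary~\ref{cor:energy} apply.
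\end{proof}

Next, place $m$ particles on the periodic grid $(h\mathbb Z/\Lambda\mathbb Z)^3$, where $\Lambda\ge1$ and $\Lambda/h$ is a power of two. Let $H=T+W$. The kinetic energy is $T=\sum_iT_i$, where $T_i$ multiplies by $|k_i|^2/2$ in the Fourier basis. The potential $W$ has one term $u(x_i-x_j)$ for each pair of particles. It also has at most $m$ terms $u(x_i-x_0)$ for each particle, where the $x_0$ are fixed grid points (the nuclei). The real functions $u$ may differ from term to term, but each satisfies $|u(x)|=O(1/\max\{|x|,h\})$, with $|x|$ the distance on the torus.

\begin{corollary}
For this Hamiltonian and any unit vector $\psi$, error $\eps$ on $\psi$ is achieved with $O(1+(\|H\psi\|+m^3)t/\eps)$ Fourier transforms and evaluations of $T$ and~$W$. Given an eigenstate of nonpositive energy and $\eps\le1$, that energy is measured to within $\eps$, with probability $.9$, using $O(m^3/\eps)$ of them. The constants do not depend on $h$ or~$\Lambda$.
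\end{corollary}
\begin{proof}
Flip a fair coin and measure either $2T$ or $2W$. The noise operator is $2T^2+2W^2-H^2=(H-2W)^2$. So it suffices to control~$W$.

The discrete Hardy inequality~\cite{RS09} states that for finitely supported $f$ on $\mathbb Z^3$,
\[
\sum_x\frac{|f(x)|^2}{1+|x|^2}\le C\sum_{x\sim x'}|f(x)-f(x')|^2 .
\]
Rescale it to spacing $h$. Apply it to a periodic function multiplied by an $O(1/\Lambda)$-Lipschitz cutoff, which equals $1$ on the cell centered at the singularity and vanishes outside the adjacent cells. The rescaled difference form is at most $2T_i$, and $\Lambda\ge1$. We get $\|u\phi\|^2=O(\bra\phi T_i+1\ket\phi)$ for every term $u$ involving particle~$i$.

Sum over the terms and use Cauchy--Schwarz. For a unit vector $\phi$,
\begin{equation}\label{eq:hardy}
\|W\phi\|\le O(m^{3/2})\sqrt{\bra\phi T\ket\phi+m}\le\tfrac12\bra\phi T\ket\phi+O(m^3).
\end{equation}
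As $\bra\phi T\ket\phi\le\|H\phi\|+\|W\phi\|$, this gives $\|W\phi\|\le\|H\phi\|+O(m^3)$. The norm $\|H\psi_s\|$ is constant in $s$, so $\sigma(\psi,t)\le3\|H\psi\|+O(m^3)$. Theorem~\ref{thm:main} now gives the first claim. Inequality \eqref{eq:hardy} also shows that $H\succeq-O(m^3)$, so the second claim follows from Corollary~\ref{cor:energy}.
\end{proof}

If the functions $u$ are efficiently computable, Remark~\ref{rem:gates} shows that the gate count depends only polylogarithmically on the grid.

\subsection{Local Hamiltonians}

Fix $k$. Let $H$ be a real linear combination of $L\ge m$ Pauli operators of weight at most $k$ on $m$ qubits. Write $H_{(i)}$ for the sum of the terms that act on qubit $i$, and put
\[
G=\max_{\text{product states }\tau}\Bigl(\sum_i\tr(\tau H_{(i)})^2\Bigr)^{1/2}.
\]

\begin{corollary}
Given $G$ and $\|H\|$, or upper bounds used in their place, $e^{-\ii Ht}$ can be implemented with error $\eps$ on all states by $\widetilde O\bigl(L\,(Gt+\sqrt{\|H\|t}+1)\bigr)$ gates. The notation hides a constant depending on $k$ and factors polylogarithmic in $m$, $\|H\|t$ and $1/\eps$.
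\end{corollary}
\begin{proof}
Measure each qubit in a uniformly random Pauli basis. Record the result as a signed Pauli matrix $\omega_i$, and output $y(\omega)=\tr\bigl(H\bigotimes_i\frac12(I+3\omega_i)\bigr)$. This is unbiased~\cite{HKP20}, and its code has size $\widetilde O(L)$. Define $y_i$ and $Y_i$ in the same way from $H_{(i)}$.

The measurement is a tensor product, so $\Pi=\prod_i\Pi_i$ for commuting one-site projectors $\Pi_i$. Hence $\Pi^\perp\preceq\sum_i\Pi_i^\perp$. The operator $Y-Y_i$ does not act on site $i$, so $\Pi_i^\perp YV=\Pi_i^\perp Y_iV$. We obtain an inequality of Efron--Stein type:
\[
N\preceq\sum_iV^\dagger Y_i\Pi_i^\perp Y_iV\preceq\Bigl(\max_\omega\sum_iy_i(\omega)^2\Bigr)I .
\]
Fix $\omega$ and a real unit vector $\alpha$, and consider
\[
P(x)=\sum_i\alpha_i\tr\Bigl(H_{(i)}\bigotimes_j\tfrac12(I+x\omega_j)\Bigr).
\]
This polynomial has degree at most $k$. For $|x|\le1$ the tensor product is a state, so $|P(x)|\le G$. The extremal property of Chebyshev polynomials gives $|\sum_i\alpha_iy_i(\omega)|=|P(3)|\le6^kG$. Therefore $\smax\le6^kG$. The same argument gives $|y|\le6^k\|H\|$. Apply Theorem~\ref{thm:uniform}(b) and Remark~\ref{rem:gates}.
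\end{proof}

\begin{example}
Give every weight-$k$ Pauli operator an independent uniform coefficient $\pm m^{-(k-1)/2}$. For fixed $\omega$ and unit $\alpha$, the quantity $\sum_i\alpha_iy_i(\omega)$ is a Rademacher sum of variance $O(1)$. Apply Hoeffding's inequality, with a union bound over the $6^m$ outcomes and a $\frac12$-net of $5^m$ vectors~$\alpha$. With high probability $\max_\omega\sum_iy_i(\omega)^2=O(m)$. Since $\tr(\tau H_{(i)})$ is the mean of $y_i$ in the state~$\tau$, we get $G=O(\sqrt m)$.
\end{example}

\section{Lower bounds}

We prove Theorem~\ref{thm:lower}. Within each part, all the codes share the same function~$y$. We use the hybrid argument~\cite{BBBV97}: replacing $\calP$ by a unitary at distance $\alpha$ changes the output of an $n$-use algorithm by at most $n\alpha$ in trace distance.

\begin{proof}[Proof of (a)]
Let $\theta=\sigma t/(4n)\le1/4$ and $\lambda=4n/t$. Use outcomes with values $0,\lambda,-\lambda$. There are then orthonormal vectors with $Ye_0=0$, $Ye_1=\lambda e_2$ and $Ye_2=\lambda e_1$. On a one-qubit system, set
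\[
V_\alpha\ket0=\cos\alpha\,e_0+\sin\alpha\,e_2,\qquad V_\alpha\ket1=e_1 .
\]
Take $\calP_\alpha$ to be $\calP_0$ followed by the rotation through $\alpha$ in the plane of $e_0$ and~$e_2$. Then $H_\alpha=\lambda\sin\alpha\,(\ket0\!\bra1+\ket1\!\bra0)$, while $K_\alpha\ket0=0$ and $\|K_\alpha\|\le\lambda$.

Start from $\psi=\ket0$, and compare $\alpha=0$ with $\alpha=\arcsin(\theta/(4n))$. In the first case the state does not move and the noise is zero. In the second it rotates through the angle~$\theta$, so $\sigma(\psi,t)\le\lambda\theta=\sigma$. The two targets are at trace distance $\sin\theta\ge.9\theta$. The two outputs are at distance at most $n\alpha\le\theta/2$. So one of the errors is at least $.2\theta=\sigma t/(20n)$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\calP_\alpha$ rotate an ancilla qubit through $\alpha$, controlled on a system qubit. Output $\lambda=8n^2/t$ if the ancilla reads $1$, and $0$ otherwise. Then $H_\alpha=\lambda\sin^2\alpha\,\ket1\!\bra1$ and $\smax\le\lambda|\sin\alpha|$. Put $\alpha_0=\arcsin(\sigma t/(8n^2))$ and $\theta=(\sigma t/n)^2/8$. The three codes with $\alpha\in\{0,\pm\alpha_0\}$ all have $\smax\le\sigma$.

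Run the algorithm on $\ket+$, and let $f(\alpha)$ be the expectation of $\ii\ket0\!\bra1-\ii\ket1\!\bra0$ in its output. This is a trigonometric polynomial of degree at most $2n$, bounded by~$1$. Bernstein's inequality gives $|f''|\le4n^2$, so
\[
f(\alpha_0)+f(-\alpha_0)-2f(0)\le4n^2\alpha_0^2\le.51\,\theta .
\]
For the ideal outputs, the left side is $2\sin\theta\ge1.99\,\theta$. Errors of $\eps$ in trace distance change it by at most $8\eps$. Hence $\eps\ge.18\,\theta\ge(\sigma t/n)^2/50$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $H\psi=E\psi$, so that $\sigma=\|K\psi\|$. The unit vectors $V\psi$ and $K\psi/\sigma$ are orthogonal. Let $\calP_\alpha$ be $\calP$ followed by the rotation through $\alpha$ from the first toward the second. By \eqref{eq:K},
\[
\bra\psi H_\alpha\ket\psi=E+2\alpha\re\langle K\psi/\sigma,\,YV\psi\rangle+O(\alpha^2)=E+2\sigma\alpha+O(\alpha^2).
\]
The eigenvalue $E$ is simple. First-order perturbation theory therefore gives an eigenvalue $E+2\sigma\alpha+O(\alpha^2)$ of $H_\alpha$, with eigenvector $\psi+O(\alpha)$.

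Take $\alpha=2\eps/\sigma$. For small $\eps$ the two eigenvalues differ by more than $2\eps$, so the algorithm's two outputs are at distance at least~$1/3$. They are also at distance at most $n\alpha+O(\alpha)$. Thus $n\ge\sigma/(6\eps)-O(1)$.
\end{proof}

\appendix
\section{Gate complexity}\label{app:gates}

We justify Remark~\ref{rem:gates}, allowing CNOTs and arbitrary one-qubit gates. The size $S$ counts the gates and wires of the code, and $y$ is written in fixed point.

The position register has $O(\log M)$ qubits, and $\log M=O(\log((n+\lambda t)/\delta))$. The two port states have dimension $4n$, so they take $O(n)$ gates to prepare. Their amplitudes and the number $\zeta$ are computed classically in advance. Each reflection takes $O(S+\log M)$ gates. The phases $\Phi_0,\Phi_1$ of Lemma~\ref{lem:uses} are needed to accuracy $O(\delta/n)$, which takes arithmetic on $O(\log M)$ bits.

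It remains to implement $B$, a product of $M$ two-level operations. The analogous problem for the algorithm of~\cite{CGWZ26} is treated in~\cite{CGJ26}. For completeness we give a short recursion.

We claim that for $M=2^j$ we can write $B=L_jG_jL_j'$, where $G_j$ acts only on the active port and the first site, and each of $L_j,L_j'$ is a product of $j$ multiply controlled one-qubit gates acting only on sites. This is trivial for $j=0$.

With $2^{j+1}$ sites, $B$ is a sweep of the first half followed by a sweep of the second. Operators on the sites of one half commute with operators on the port and the other half. So
\[
B=(I\otimes L_j)\,X\,(I\otimes L_j'),
\]
where $I$ acts on the top bit of the site index, and $X$ is a $3\times3$ unitary on the port and the first site of each half. Multiply $X$ on the left by a unitary on the two sites, so that its $(3,1)$ entry vanishes. Multiply on the right by another, so that its third row becomes $(0,0,1)$. What remains acts only on the port and the first site, and is $G_{j+1}$. The two unitaries removed are one-qubit gates on the top bit, controlled on the position being a site whose other index bits are zero. This proves the claim.

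Thus $B$ takes $O(\log^2M)$ gates, and the whole algorithm takes $O(nS)+n\polylog M$.

\end{document}
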